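\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\sC}{\mathsf C}
\newcommand{\sE}{\mathsf E}
\newcommand{\Jin}{J_{\rm in}}
\newcommand{\Jrot}{J_{\rm rot}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\uk}{\underline\kappa}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}

\title{Policy Gradient Can Fail in Continuous-time Linear-Quadratic Control and Graphon Mean Field Games: A Sharp Threshold}
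\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence of policy gradient for the linear-quadratic regulator is a basic result in the theory of reinforcement learning. For time-dependent policies in continuous time, the known guarantees divide the gradient by the state covariance, and it has been open whether this is necessary. We show that it is. We construct a problem with two states, smooth coefficients, positive definite costs and a nondegenerate initial law in which the exact policy gradient flow escapes to infinity while its cost stays bounded away from the optimum. We also determine where failure begins. There is an explicit threshold $\Delta_*$, the least excess cost of making some component of the state deterministic. Plain policy gradient converges linearly whenever the initial optimality gap is below $\Delta_*$, and for every $\varepsilon>0$ it can fail from a gap of at most $(1+\varepsilon)\Delta_*$. The threshold is infinite when noise enters through every control channel. In that case a single-loop plain gradient method finds the Nash equilibrium of a linear-quadratic graphon mean field game whenever damped best response is stable.
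\end{abstract}

\section{Introduction}

The cost of the linear-quadratic (LQ) regulator is a nonconvex function of the feedback gain. Fazel, Ge, Kakade and Mesbahi \cite{fazel} proved that gradient descent nevertheless finds its minimum, provided that the initial state has a nondegenerate covariance. Analogous theorems hold in continuous time on an infinite horizon \cite{bu,mohammadi}, and in discrete time on a finite horizon with nondegenerate noise \cite{hambly}. They have made the LQ problem the standard example of the success of policy gradient (PG) methods.

In continuous time on a finite horizon, the gain is an element of $L^2([0,T])$. Giegrich, Reisinger and Zhang \cite{grz} observed that the cost can then have unbounded sublevel sets, and they obtained convergence by passing to the natural gradient. Plank and Zhang \cite{pz} developed policy optimization for LQ graphon mean field games (GMFGs) on this basis. Their algorithm divides the gradient of the policy slope by the state covariance and optimizes the slope before the intercepts. They point out that uniform landscape estimates are hard to obtain without this normalization \cite[Remark 2.5]{pz}, and their later work on finite games \cite{pz2} retains it.

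This leaves the simplest algorithm undecided: does plain PG converge? The known obstruction concerns only a method of proof. The cost has a single stationary point, and an unbounded sublevel set need not contain an unbounded gradient trajectory.

\paragraph{Our work.}
We answer the question in the negative and locate the boundary of convergence.
\begin{itemize}
\item The plain PG flow can fail to approach the optimal cost (Theorem \ref{thm:fail}). The example has two states, smooth coefficients and a positive definite initial covariance. The normalized method of \cite{pz} converges linearly from the same initial policy.
\item Plain PG, applied to slope and intercepts simultaneously, converges linearly from every policy whose optimality gap is below an explicit threshold $\Delta_*$ (Theorem \ref{thm:conv}). The example starts arbitrarily close to this threshold.
\item If noise enters through every control channel, then $\Delta_*=\infty$. In that case neither normalization nor nested loops are needed to learn the Nash equilibrium (NE), under a spectral condition weaker than contraction (Theorem \ref{thm:NE}).
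\end{itemize}

\paragraph{Our approaches.}
Informally, the example works as follows. A large gain on a short time interval where control is expensive forces the earlier gains to flatten the covariance ellipse. The flat ellipse is tilted by a small angle $z$, at a cost $z^2$. Just before the expensive interval lies a cheap one, whose input vector is almost parallel to the ellipse. The transversal component of this vector changes sign as the flow reduces $z$, so a gain that was learned as a contraction turns into an amplification. The flow compensates by contracting earlier. In doing so it builds a much larger gain on an earlier expensive interval, where the variance is for the moment too small for that gain to cost anything. The original configuration has now reappeared on a smaller scale, and the process repeats forever.

We prove this by induction over scales, with estimates on the exact flow. The main tools are barriers for the gain on the first part of the horizon, a balance law for its $L^2$ norm on the second part, and monotonicity of the cost.

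\paragraph{Most related works.}
The noncoercive scalar example of \cite[Proposition 2.4]{grz} uses the gains $-(1+\epsilon-t)^{-1}$. Our threshold is obtained by generalizing these gains and showing that they are extremal. Once sublevel sets are bounded, the convergence proof is the gradient dominance argument of \cite{fazel}.

The known negative results on PG have other causes. Liu \cite{liu} shows that on an infinite horizon the flow can reach the boundary of the stabilizing set when the initial covariance is singular. Mazumdar et al.\ \cite{mazumdar} show nonconvergence caused by strategic interaction. Li et al.\ \cite{li} show that softmax PG can converge exponentially slowly. To our knowledge, ours is the first LQ control problem in which the exact gradient flow over unconstrained linear state feedbacks fails under a nondegenerate initial law. The idea of a mechanism that rebuilds itself on a smaller scale is borrowed from Tao's blow-up construction \cite{tao}. The balance law in Lemma \ref{lem:mass} is related to the conservation laws of deep homogeneous networks \cite{du}.

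\paragraph{Notation.}
Physical time is $t$ and optimization time is $s$. We write $\|\cdot\|$ for $L^2$ norms in $t$, $\preceq$ for the Loewner order, $e_1,e_2$ for the basis of $\R^2$, and $|U|$ for the Lebesgue measure of a set $U$.

\section{Problem formulation and main results}

\subsection{Mathematical setup}

We use the model of \cite{pz}. Let $I=[0,1]$, let $\mathbb W$ be the integral operator of a graphon $W\in L^2(I^2)$, and let $\mathcal Z=\mathcal C([0,T],L^2(I,\R^d))$. A policy consists of a shared slope and individual intercepts,
\[
\theta=(K,G)\in\mathcal H\coloneqq L^2([0,T],\R^{k\times d})\times L^2([0,T],L^2(I,\R^k)).
\]
Given an aggregate $Z\in\mathcal Z$, player $\alpha$ applies the control $U^\alpha=KX^\alpha+G^\alpha$ and has state and cost
\begin{align*}
dX^\alpha_t&=(AX^\alpha_t+BU^\alpha_t+\bar AZ^\alpha_t)\,dt+D\,d\mathsf B^\alpha_t,\qquad X_0^\alpha=\xi^\alpha,\\
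J^\alpha&=\E\Big[\int_0^T\big(|Q^{1/2}(X^\alpha_t-HZ^\alpha_t)|^2+|R^{1/2}U^\alpha_t|^2\big)dt+|\bar Q^{1/2}(X^\alpha_T-\bar HZ^\alpha_T)|^2\Big].
\end{align*}
Here $\mathsf B^\alpha$ is a Brownian motion independent of $\xi^\alpha$, the coefficients are continuous in $t$, $Q,\bar Q\succeq0$ and $R\succ0$. Single-agent control is the case in which nothing depends on $\alpha$ and $Z$ is fixed. The following assumption is in force throughout.

\begin{assumption}
$\int_I\E|\xi^\alpha|^2d\alpha<\infty$, and $\vartheta_0\coloneqq\int_I\operatorname{Cov}(\xi^\alpha)\,d\alpha$ is positive definite.
\end{assumption}

Let $\mu=\mu(\theta,Z)$ be the family of state means and let $\vartheta_t=\int_I\operatorname{Cov}(X^\alpha_t)d\alpha$. By classical LQ theory \cite[Chapter 6]{yz}, the best response to $Z$ is $\theta^Z=(K^*,G^Z)$. Here $K^*=-R^{-1}B^\top P^*$, with
\[
\dot P^*+A^\top P^*+P^*A-P^*BR^{-1}B^\top P^*+Q=0,\qquad P^*_T=\bar Q,
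\]
and $G^Z$ is a bounded linear function of $Z$. With $L=K-K^*$ and $u=L\mu+G-G^Z$, completing the square gives the \emph{optimality gap}
\begin{equation}\label{eq:gap}
F(\theta,Z)\coloneqq\int_I\big(J^\alpha(\theta,Z)-J^\alpha(\theta^Z,Z)\big)d\alpha
=\int_0^T\Big(\tr(L^\top RL\vartheta)+\|R^{1/2}u\|_{L^2(I)}^2\Big)dt.
\end{equation}
The NEs are the pairs $(\theta^{Z^*},Z^*)$ in which $Z^*$ is a fixed point of the affine map $\Psi(Z)=\mathbb W\mu(\theta^Z,Z)$.

\subsection{Plain policy gradient and the threshold}

Fix $Z$ and let $\nabla$ be the gradient in $\mathcal H$. Plain PG and its flow are
\begin{equation}\label{eq:PG}
\theta^{n+1}=\theta^n-\eta\nabla F(\theta^n),\qquad\qquad \partial_s\theta(s)=-\tfrac12\nabla F(\theta(s)).
\end{equation}
Thus each intercept follows the gradient of its owner's cost, and the slope follows the average of the players' gradients.

Let $\Phi^*$ be the transition matrix of $A+BK^*$. For $\tau\in[0,T]$, a unit vector $\mathsf n\in\R^d$ and $\epsilon>0$, put
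\[
\psi_t=\Phi^*(\tau,t)^\top\mathsf n,\qquad \gamma_t=\int_t^\tau|R^{-1/2}B^\top\psi|^2,\qquad
h_\epsilon(\tau,\mathsf n)=\frac{\psi_0^\top\vartheta_0\psi_0}{\epsilon+\gamma_0}+\int_0^\tau\frac{|D^\top\psi_t|^2}{\epsilon+\gamma_t}\,dt .
\]
The \emph{threshold} is
\begin{equation}\label{eq:threshold}
\Delta_*\coloneqq\inf_{\tau,\mathsf n}\lim_{\epsilon\downarrow0}h_\epsilon(\tau,\mathsf n)=\lim_{\epsilon\downarrow0}\min_{\tau,\mathsf n}h_\epsilon(\tau,\mathsf n)\in(0,\infty].
\end{equation}
The two expressions agree because the $h_\epsilon$ are continuous on a compact set and increase as $\epsilon\downarrow0$. The threshold does not depend on $Z$ or $W$.

\subsection{Failure and convergence of plain policy gradient}

Our main result is the following.

\begin{theorem}\label{thm:fail}
Let $\varepsilon>0$, $d=2$ and $k=3$. There exist a horizon $T$, $C^\infty$ coefficients $A,B,D$, constant positive definite $Q,\bar Q,R$, a centred initial law with positive definite covariance common to all players, and a continuous initial policy $\theta(0)=(K^0,0)$ with the following property. The flow in \eqref{eq:PG} with $Z=0$ satisfies
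\[
0<\Delta_*<F(\theta(s))\le(1+\varepsilon)\Delta_*\quad\text{for all }s\ge0,\qquad\text{and}\qquad\lim_{s\to\infty}\|K(s)\|=\infty .
\]
\end{theorem}

All means vanish along this flow. Hence, for any $W,\bar A,H,\bar H$, the aggregate stays at the equilibrium value $Z^*=0$, and the players never learn their best response to it.

\begin{remark}[\textbf{Normalization is necessary}]
By \cite[Theorem 2.5]{pz}, the normalized slope iteration started at $K^0$ has squared error at most $C(1-c\eta)^n$ for all small $\eta$, with $C,c$ independent of $\eta$. Plain PG admits no such bound. Indeed, the Euler scheme converges to the flow on bounded time intervals. So for every $S$ and all sufficiently small $\eta$ we have $F(\theta^n)>\Delta_*$ for all $n\le S/\eta$.
\end{remark}

The next theorem shows that failure is impossible at any lower cost level.

\begin{theorem}\label{thm:conv}
Fix $Z\in\mathcal Z$.
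\begin{enumerate}[(1)]
\item For $\Delta\in(0,\infty)$, the set $\{F\le\Delta\}$ is bounded in $\mathcal H$ if and only if $\Delta<\Delta_*$.
\item For every $\Delta<\Delta_*$ there are $c,\eta_0>0$ such that, from every initial policy with gap at most $\Delta$ and for every $\eta\in(0,\eta_0]$,
\[
F(\theta^n)\le(1-c\eta)^nF(\theta^0),\qquad F(\theta(s))\le e^{-cs}F(\theta(0)).
\]
Moreover, $c\|\theta-\theta^Z\|^2\le F(\theta)$ on $\{F\le\Delta\}$.
\item If $BB^\top\preceq CDD^\top$ on $[0,T]$ for some constant $C$, then $\Delta_*=\infty$. If $B$ and $D$ are constant, then $\Delta_*=\infty$ if and only if $\operatorname{range}B\subset\operatorname{range}D$.
\end{enumerate}
\end{theorem}

To compute an NE, we take one gradient step for each update of the aggregate:
\begin{equation}\label{eq:loop}
\theta^{n+1}=\theta^n-\eta\nabla F(\theta^n,Z^n),\qquad Z^{n+1}=(1-\omega)Z^n+\omega\,\mathbb W\mu(\theta^{n+1},Z^n).
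\end{equation}

\begin{theorem}\label{thm:NE}
Suppose that $\Delta_*=\infty$ and that the spectrum of the linear part $\mathcal T$ of $\Psi$ lies in $\{\operatorname{Re}<1\}$. Then the NE is unique. For every $(\theta^0,Z^0)\in\mathcal H\times\mathcal Z$ there are $c,C,\eta_0>0$ such that, whenever $0<\eta\le\eta_0$ and $0<\omega\le c\eta$,
\[
\|\theta^n-\theta^{Z^*}\|+\|Z^n-Z^*\|_{\mathcal Z}\le C(1-c\omega)^n .
\]
\end{theorem}

The spectral condition holds if $\Psi$ is a contraction, which is the regime studied in \cite{pz}.

\begin{remark}[\textbf{Scope of the counterexample}]
The example has time-dependent coefficients and degenerate, nonzero noise, and its constants are very large. We do not know whether failure can occur with $D=0$ or with constant coefficients. We also make no claim about the limit $n\to\infty$ for a fixed stepsize.
\end{remark}

\section{Convergence analysis}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
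(1) Let $\Pi=\psi\psi^\top/(\epsilon+\gamma)$ and $L^\epsilon=-R^{-1}B^\top\Pi\,1_{[0,\tau]}$. With $A_*=A+BK^*$ we have $\dot\Pi+A_*^\top\Pi+\Pi A_*=\Pi BR^{-1}B^\top\Pi$. Differentiating $\tr(\Pi\vartheta)$ therefore gives, for every slope,
\begin{equation}\label{eq:dual}
\int_0^\tau\tr(L^\top RL\vartheta)\,dt+\frac{\mathsf n^\top\vartheta_\tau\mathsf n}{\epsilon}
=h_\epsilon(\tau,\mathsf n)+\int_0^\tau\tr\big((L-L^\epsilon)^\top R(L-L^\epsilon)\vartheta\big)dt .
\end{equation}
If $\Delta<\Delta_*$, choose $\epsilon$ with $\min h_\epsilon>\Delta$. Then $\vartheta_\tau\succeq\epsilon(\min h_\epsilon-\Delta)I_d$ on $\{F\le\Delta\}$ for all $\tau$, and so $\|L\|^2\le CF$ by \eqref{eq:gap}. Also
\begin{equation}\label{eq:mean}
\mu_t(\theta,Z)-\mu_t(\theta^Z,Z)=\int_0^t\Phi^*(t,t')Bu_{t'}\,dt',
\end{equation}
so $\mu$ is bounded in $\mathcal Z$ and $\|G-G^Z\|^2=\|u-L\mu\|^2\le CF$. Thus $\|\theta-\theta^Z\|^2\le CF$.

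Conversely, suppose $\Delta_*<\infty$. Let $(\tau,\mathsf n)$ minimize $h_\epsilon$, take $L=L^\epsilon$, and choose $G$ so that $u=0$. By \eqref{eq:dual}, $F\le\Delta_*$ and $\mathsf n^\top\vartheta_\tau\mathsf n\le\epsilon\Delta_*$. By Gronwall's inequality, $\vartheta$ is uniformly positive definite on bounded sets of slopes. Hence $\|L^\epsilon\|\to\infty$ as $\epsilon\downarrow0$.

(2) Let $V^\alpha$ be the quadratic value function of the policy $\theta$, and write
\[
R(Kx+G^\alpha)+\tfrac12B^\top\nabla_xV^\alpha(t,x)=E_tx+e^\alpha_t .
\]
For another policy $\theta'$ with states $X'$, put $y=(K'-K)X'+G'-G$. It\^o's formula gives
\[
F(\theta')-F(\theta)=\int_I\int_0^T\E\big[2y^\top(EX'+e)+y^\top Ry\big]dt\,d\alpha .
\]
It follows that $\nabla_GF=2(E\mu+e)$ and $\nabla_KF=2E\vartheta+\int_I\nabla_GF\,\mu^\top d\alpha$. The coefficients of $V$, as well as $\mu$ and $\vartheta$, solve linear ODEs. So by Gronwall's inequality, $\nabla F$ is bounded and Lipschitz on bounded sets. Since $\|\theta(s)-\theta(0)\|^2\le sF(\theta(0))$, the flow exists for all time from every initial policy.

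Taking $\theta'=\theta^Z$ and minimizing the integrand over $y$ gives $F\le C(\|E\|^2+\|e\|^2)$. On $\{F\le\Delta\}$, the bounds on $\vartheta$ and $\mu$ then imply $F\le C\|\nabla F\|^2$. This set is bounded, so for small $\eta$ each step decreases $F$ by at least $\frac\eta2\|\nabla F\|^2$. Both rates follow. The constants are uniform for $Z$ in bounded sets.

(3) The hypothesis gives $|D^\top\psi|^2\ge-c\dot\gamma$. Hence $h_\epsilon\ge c/(\epsilon+\gamma_0)+c\log(1+\gamma_0/\epsilon)$, which tends to infinity. If $B,D$ are constant and the range inclusion fails, choose $\mathsf n$ with $D^\top\mathsf n=0\ne B^\top\mathsf n$, and let $\tau=T$. Then $|D^\top\psi_t|^2\le C(T-t)^2$ and $\gamma_t\ge c(T-t)$, so $\Delta_*<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:NE}]
Since $\mathrm{id}-\mathcal T$ is invertible, $\Psi$ has a unique fixed point. For some $\omega_0\in(0,1)$, the operator $(1-\omega_0)\mathrm{id}+\omega_0\mathcal T$ has spectral radius below one. It is therefore a contraction in an equivalent norm $\|\cdot\|_*$. By convexity there is $c_0>0$ such that $\|(1-\omega)\mathrm{id}+\omega\mathcal T\|_*\le1-c_0\omega$ for $\omega\le\omega_0$.

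Put $a_n=\|Z^n-Z^*\|_*$ and $b_n=F(\theta^n,Z^n)^{1/2}$. By \eqref{eq:mean}, $\|\mathbb W\mu(\theta,Z)-\Psi(Z)\|_*\le C_0F(\theta,Z)^{1/2}$ for all $(\theta,Z)$. Let $V_n=\max(a_n,2C_0b_n/c_0)$ and suppose that $V_n\le V_0$. By Theorem \ref{thm:conv}, $\theta^n$ and $\theta^{n+1}$ lie in a fixed bounded set. On that set $F^{1/2}$ is Lipschitz in $Z$, by \eqref{eq:gap}. Therefore
\[
a_{n+1}\le(1-c_0\omega)a_n+C_0\omega b_n,\qquad b_{n+1}\le(1-c\eta)b_n+C\omega(a_n+b_n).
\]
If $\omega/\eta$ is small, this gives $V_{n+1}\le(1-c_0\omega/2)V_n$. The theorem follows by induction and the last assertion of Theorem \ref{thm:conv}(2).
\end{proof}

\section{Divergence analysis}

We first treat a single-input problem with discontinuous coefficients. Section \ref{sec:end} converts it into the example of Theorem \ref{thm:fail}.

\subsection{The example and its gradient flow}

Choose $M$, $N$, $\Theta$ and an integer $j_0$, in this order, each sufficiently large in terms of the preceding ones. Set
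\[
\delta=\frac{\log16}{\log M}\le\frac1{12},\quad \bar N=N^{10/\delta},\quad \varsigma=\frac1{N^3\Theta},\quad
z_j=4^{-j},\quad \Lambda_j=M^j,\quad s_j=\frac{\Theta\Lambda_j}{z_j^2}.
\]
We will often use the identities
\begin{equation}\label{eq:scales}
z_j^2=\Lambda_j^{-\delta},\qquad z_j^2s_j=\Theta\Lambda_j,\qquad \varsigma s_j\Lambda_j^{-1-\delta}=N^{-3}.
\end{equation}
In this section $c$ and $C$ are absolute positive constants, $C_M$ depends only on $M$, and $C_N$ depends only on $M,N$. The constants in $O(\cdot)$ may depend on $M,N,\Theta$. A term $o(1)$ tends to zero as $j_0\to\infty$ with $M,N,\Theta$ fixed, uniformly in $j\ge j_0$ and in all other variables.

The horizon is $[-1,T_0]$. The \emph{outer region} is $(-1,0)$. The \emph{inner region} $(0,T_0)$ consists, from left to right, of consecutive intervals
\[
\dots,\ \sC_{j+1},\ \sE_{j+1},\ \sC_j,\ \sE_j,\ \dots,\ \sC_{j_0},\ \sE_{j_0},
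\]
which accumulate at $0$. We call the $\sC_j$ cheap and the $\sE_j$ expensive. The data are
\[
\begin{array}{c|cccc}
&\text{length}&B&R&\sigma^2\\\hline
(-1,0)&1&-e_1&1&\varsigma|t|^\delta\\
\sC_j&\Theta/(z_{j-1}^2\Lambda_{j-1})&z_je_1+e_2&1/N&0\\
\sE_j&M^2/\Lambda_{j-1}&-e_1&e^{2\Theta}&0
\end{array}
\]
In particular $T_0=o(1)$. The state and the cost are
\[
dX=BKX\,dt+\sigma e_1\,d\mathsf B,\qquad J(K)=\E\int_{-1}^{T_0}R\,(KX)^2dt,
\]
where $X_{-1}$ is centred with covariance $\operatorname{diag}(\varsigma/(1-\delta),1)$. The minimum of $J$ is $J(0)=0$. We will show that the flow $\partial_sK=-\frac12\nabla J$ can stall at the level
\[
c_*\coloneqq\frac{\varsigma}{\delta(1-\delta)} .
\]

\paragraph{An adapted frame.}
The covariance $\Sigma$ of $X$ is positive definite. Write it as $\Sigma=v\,e_1e_1^\top+a\,xx^\top$ with $x=(\nu,1)^\top$, so that $\nu$ is the tilt of the ellipse and $v$ is the variance across it. Put
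\[
\kappa=Ke_1,\qquad g=Kx,\qquad B=-\beta e_1+bx .
\]
Then $(b,\beta)=(1,\nu-z_j)$ on $\sC_j$, and $(b,\beta)=(0,1)$ elsewhere. The running cost is $R(\kappa^2v+g^2a)$. The covariance equation becomes
\begin{equation}\label{eq:forward}
\dot v=-2\beta\kappa v+\sigma^2,\qquad \dot a=2bga,\qquad \dot\nu=-\beta g+b\kappa v/a .
\end{equation}
Let $P\succeq0$ solve $-\dot P=K^\top B^\top P+PBK+RK^\top K$ with $P_{T_0}=0$. Then $\frac12\nabla J=(RK+B^\top P)\Sigma$. Define
\begin{gather*}
p=e_1^\top Pe_1,\qquad \pi=e_1^\top Px,\qquad \chi=x^\top Px,\qquad f=pv,\\
r=\beta f-R\kappa v-b\pi v,\qquad q=Rg-\beta\pi+b\chi .
\end{gather*}
Substitution gives $\frac12\nabla J=-r\,e_1^\top+aq\,x^\top$, and
\begin{gather}
\partial_s\kappa=r-a\nu q,\qquad \partial_s(Ke_2)=-aq,\label{eq:flow}\\
\dot p=-R\kappa^2+2\beta\kappa p-2b\kappa\pi,\qquad \dot\pi=-\kappa q-bg\pi+b\kappa f/a.\label{eq:backward}
\end{gather}
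Write $v_0,p_0,z$ for the values of $v,p,\nu$ at $t=0$. We split $\cE\coloneqq J-c_*=\cE_0+\Jin+\Jrot$, where
\[
\cE_0=\int_{-1}^0\kappa^2v\,dt-c_*,\qquad \Jin=\int_0^{T_0}R\kappa^2v\,dt,\qquad \Jrot=\int_{-1}^{T_0}Rg^2a\,dt .
\]
In the outer region $a=1$ and $\nu(t)=-\int_{-1}^tg$, so $\nu^2\le\Jrot$ there. Finally, put
\[
m=\int_0^{T_0}\kappa^2dt,\qquad m_j=\int_{\sE_j}\kappa^2dt,\qquad \phi(t)=\int_0^t\beta\kappa\,dt' .
\]
Thus $v=v_0e^{-2\phi}$ in the inner region.

\subsection{The induction over scales}

In the outer region we use the variable $\ell=-t\in(0,1)$, and a prime denotes $d/d\ell$. Define
\[
\ell_j=\frac{\bar N}{\Lambda_j},\qquad \uk_j(\ell)=\frac{0.9}{\ell+\ell_j},\qquad
w_j(\ell)=\Big(1+\frac{\Lambda_j\ell}{\bar N^4}\Big)^{-2/3},\qquad
|\rho|_j^2=\int_0^1(\ell+\ell_j)\rho^2d\ell .
\]
Note that $\uk_j\le\Lambda_jw_j$. Let $U_j=\bigcup_{i\ge j}(\sC_i\cup\sE_i)$.

\begin{definition}\label{def:S}
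For $j\ge j_0$, let $\mathcal S_j$ be the set of gains $K\in L^2$ with the following properties.
\begin{enumerate}[(a)]
\item $z_j^2/4<\cE\le4z_j^2$, \ $m\le\Theta\Lambda_j/2$ \ and \ $m_j\ge1000\Lambda_j$.
\item In the outer region, the pointwise distance $\rho$ from $\kappa$ to $[\uk_j,\Lambda_jw_j]$ satisfies $|\rho|_j\le\sum_{i=j_0-1}^{j-1}2^{-i}$.
\item In $L^2(U_j)$, $\kappa$ is within $2^{-j}\sqrt{\Lambda_j}$ of a function with values in $[z_j\Lambda_j/M,\,4000z_j\Lambda_j/M]$ on the cheap intervals and in $[0,\Lambda_j]$ on the expensive intervals.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:stage}
If $K(0)\in\mathcal S_j$, then $\cE$ reaches $z_j^2/4$ at a time $s^*\in[s_j/2,C_Ms_j]$, and $K(s^*)\in\mathcal S_{j+1}$. Moreover, $v_0\le C_N/s_j$ on $[0,s^*]$.
\end{proposition}

The proof runs through Section \ref{sec:close}. Fix $j$, suppose that $K(0)\in\mathcal S_j$, and abbreviate $\Lambda=\Lambda_j$, $w=w_j$ and $\uk=\uk_j$. Put
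\[
\zeta=\frac z{z_j},\qquad \lambda(s)=\frac1\Lambda\int_0^s\Jin\,ds',\qquad
\Gamma(s)=\int_0^s\Big(\zeta-\frac14\Big)d\lambda,\qquad \ell_a=\frac{N^{5/4}}\Lambda .
\]
We work on an interval $[0,\bar s]$ on which $\cE\ge z_j^2/4$ and
\begin{equation}\label{eq:boot}
\Jin+\Jrot\le5z_j^2,\qquad p_0\ge1/\ell_a,\qquad \bar s\le N^{1/4}s_j,\qquad \lambda\le200 .
\end{equation}
Each of these four bounds will be strictly improved. Integrals in $s$ without limits are over $[0,\bar s]$.

\begin{lemma}\label{lem:basic}
On $[0,\bar s]$, in the inner region, we have $a=1+o(1)$, $\nu=z+o(z_j)$, $v\le C$ and $\chi\le6z_j^2$, and
\begin{equation}\label{eq:f}
\int_0^{T_0}|b\kappa\pi|v\,dt=o(1)\Jin,\qquad f(t)=\int_t^{T_0}R\kappa^2v\,dt'+o(1)\Jin .
\end{equation}
On the whole horizon,
\begin{equation}\label{eq:diss}
\int\|\partial_sK\|^2ds\le2z_j^2,\qquad \int\big(\|q\|^2+\|r\|^2\big)ds\le Cz_j^2,\qquad \|\kappa\|=O(\sqrt\Lambda).
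\end{equation}
\end{lemma}

\begin{proof}
Since $J\le1$, we have $\E|X_0|^2\le C$. For $t\ge0$, the Cauchy--Schwarz inequality gives $\E|X_t-X_0|^2\le CT_0Nz_j^2$. Hence $\Sigma_t=\Sigma_0+o(z_j)$, which gives the bounds on $a,\nu,v$. The cost incurred after time $t\ge0$ is $\tr(P\Sigma)=f+a\chi$, which bounds $\chi$.

By \eqref{eq:forward} and \eqref{eq:backward}, $\dot f=-R\kappa^2v-2b\kappa\pi v$ in the inner region. Since $\pi^2\le p\chi$,
\[
\int_0^{T_0}|b\kappa\pi|v\,dt\le\Big(6z_j^2\,T_0N\,\Jin\sup_{t\ge0}f\Big)^{1/2}.
\]
This yields first $\sup_{t\ge0}f\le(1+o(1))\Jin$ and then \eqref{eq:f}.

The first two bounds in \eqref{eq:diss} follow from $\frac d{ds}J=-2\|\partial_sK\|^2$ and \eqref{eq:flow}. The last holds at $s=0$ by (a) and (b). It persists because $\|K(s)-K(0)\|\le z_j\sqrt{2\bar s}=O(\sqrt\Lambda)$.
\end{proof}

\subsection{Estimates in the outer region}

In the outer region the equations are scalar:
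\begin{equation}\label{eq:outer}
v'=2\kappa v-\sigma^2,\qquad p'=\kappa^2-2\kappa p=\frac{r^2}{v^2}-p^2,\qquad r=(p-\kappa)v,\qquad \partial_s\kappa=r-\nu q .
\end{equation}
For $\ell'\le\ell$, let $\Phi(\ell',\ell)=\exp(-2\int_{\ell'}^\ell\kappa)$. The next lemma concerns a single gain and does not use \eqref{eq:boot}.

\begin{lemma}\label{lem:static}
Let $\Lambda\le\mathsf K\le601\Lambda$, and suppose that the distance $\rho$ from $\kappa$ to $[\uk,\mathsf Kw]$ satisfies $|\rho|_j\le2^{3-j_0}$. Then $\Phi\le2$, and
\begin{gather}
\frac{c\,\varsigma(\ell+1/\Lambda)^\delta}{\Lambda w}\le v\le C\varsigma(\ell+\ell_j)^{1+\delta},\qquad\text{so that}\qquad \frac1{C_Ns_j}\le v_0\le\frac{C_N}{s_j},\label{eq:v}\\
p\le\mathsf Kw+p_0\Phi(0,\ell),\qquad \Phi(0,\ell)\,v(\ell)\le2wv_0,\label{eq:p}\\
\Big|\cE_0-\int_0^1\Big(\kappa-\frac1{\ell+\ell_j}\Big)^2v\,d\ell\Big|\le\frac{C_Nz_j^2}\Theta .\label{eq:E0}
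\end{gather}
If also $\cE\le4z_j^2$, then $\Jin+\Jrot\le4.01z_j^2$, $|\zeta|\le2.01$ and $(\ell+\ell_j)/v=O(z_j^{-2})$.
\end{lemma}

\begin{proof}
Let $\hat\kappa$ be the projection of $\kappa$ onto $[\uk,\mathsf Kw]$. For $\ell'\le\ell$, put $y=\log\frac{\ell+\ell_j}{\ell'+\ell_j}$ and $Y=\int_{\ell'}^\ell\hat\kappa\ge0.9y$. Since $\int_{\ell'}^\ell\rho\le|\rho|_j\sqrt y$,
\begin{equation}\label{eq:Phi}
\Phi(\ell',\ell)\le(1+o(1))e^{-1.995Y}\le2e^{-7y/4}.
\end{equation}
Now
\[
v(\ell)=v(1)\Phi(\ell,1)+\int_\ell^1\sigma^2(\ell')\Phi(\ell,\ell')\,d\ell',
\]
so \eqref{eq:Phi} gives the upper bound in \eqref{eq:v}. For the lower bound, let $h=1/(\Lambda w(\ell))$, which lies in $[1/\Lambda,\ell+1/\Lambda]$. Then $\int|\kappa|\le602$ over $[\ell,\min(\ell+h,1)]$. We keep only the noise on this interval, or only the term with $v(1)$ if $\ell+h>1$.

Next,
\[
p(\ell)=p_0\Phi(0,\ell)+\int_0^\ell\kappa^2(\ell')\Phi(\ell',\ell)\,d\ell'.
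\]
We have $w(\ell')\le w(\ell)e^{2y/3}\le w(\ell)e^{0.741Y}$. Hence
\[
\int_0^\ell\hat\kappa^2\Phi\le(1+o(1))\mathsf Kw\int_0^\ell\hat\kappa e^{-1.25Y}\le(0.8+o(1))\mathsf Kw,\qquad
\int_0^\ell\rho^2\Phi\le\frac{2|\rho|_j^2}{\ell+\ell_j}=o(1)\mathsf Kw .
\]
Minkowski's inequality gives the first bound in \eqref{eq:p}. For the second, \eqref{eq:v} and \eqref{eq:Phi} give
\[
\Phi(0,\ell)v(\ell)/v_0\le\min\big\{1,\;C\bar N^{1+\delta}(1+\Lambda\ell/\bar N)^{-2/3}\big\}\le2w,
\]
where we use the first entry for $\Lambda\ell\le\bar N^4$ and the second otherwise.

Let $\kappa^*=1/(\ell+\ell_j)$. Integrating $(\kappa^*v)'$ gives
\[
\int_0^1\kappa^2v+\frac{v_0}{\ell_j}=\frac{v(1)}{1+\ell_j}+\int_0^1\frac{\sigma^2}{\ell+\ell_j}+\int_0^1(\kappa-\kappa^*)^2v .
\]
The sum of the first two terms on the right is within $C\varsigma\ell_j^\delta/\delta$ of $c_*$, and $v_0/\ell_j\le C\varsigma\ell_j^\delta$. This proves \eqref{eq:E0}, and with it the bounds on $\Jin+\Jrot$ and $\zeta$.

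Finally, $v$ is the variance of the centred scalar process $d\mathsf Y=-\kappa\mathsf Y\,dt+\sigma\,d\mathsf B$. Let $v^*\ge c\varsigma\ell^{1+\delta}$ be the variance obtained with $\kappa^*$ in place of $\kappa$. Variation of constants and \eqref{eq:E0} give
\[
\sqrt v\ge\sqrt{v^*}-\sqrt{5z_j^2(\ell+\ell_j)} .
\]
So $v\ge z_j^2(\ell+\ell_j)$ once $\ell\ge\ell_j$ and $(\Lambda\ell)^\delta\ge CN^3\Theta$. For the remaining $\ell$ we have $\Lambda\ell=O(1)$, and \eqref{eq:v} applies.
\end{proof}

\begin{lemma}\label{lem:outer}
On $[0,\bar s]$, the hypothesis of Lemma \ref{lem:static} holds with $\mathsf K(s)=\Lambda(1+3\lambda(s))$. Moreover,
\begin{equation}\label{eq:outerint}
\int v_0\,ds\le C\sqrt N,\qquad \int\cE_0^+\,ds\le z_j^2s_j/N .
\end{equation}
If $\bar s\ge s_j/2$, then $K(\bar s)$ satisfies condition (b) of $\mathcal S_{j+1}$.
\end{lemma}

\begin{proof}
\emph{Barriers.} Since $p'\ge-p^2$, \eqref{eq:boot} gives $p\ge1/(\ell+\ell_a)\ge\uk$. As long as Lemma \ref{lem:static} applies, \eqref{eq:p} and \eqref{eq:f} give $pv\le\mathsf Kwv+w\,\partial_s\mathsf K$. With $V(s)=\int_0^sv\,ds'$, we have at almost every $\ell$
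\begin{equation}\label{eq:duhamel}
\kappa(s)=e^{-V(s)}\kappa(0)+\int_0^se^{V(s')-V(s)}(pv-\nu q)\,ds' .
\end{equation}
The contribution of $\nu q$ is at most $\rho_1=(\int_0^s\nu^2q^2/v\,ds')^{1/2}$ in absolute value. Hence the distance from $\kappa(s)$ to $[\uk,\mathsf K(s)w]$ is at most $\rho_0+\rho_1$, where $\rho_0$ is its initial value. By the last bound of Lemma \ref{lem:static} and \eqref{eq:diss},
\[
|\rho_1|_j^2=O(z_j^{-2})\cdot z_j^2\cdot z_j^2,\qquad\text{so}\qquad |\rho_1|_j\le2^{-j}.
\]
Thus $|\rho_0+\rho_1|_j\le2^{2-j_0}$, and by continuity Lemma \ref{lem:static} applies on all of $[0,\bar s]$.

Suppose now that $\bar s\ge s_j/2$. For the upper barrier, $601\Lambda_jw_j\le601M^{2/3}\Lambda_jw_{j+1}\le\Lambda_{j+1}w_{j+1}$. For the lower barrier, \eqref{eq:duhamel}, \eqref{eq:v} and \eqref{eq:scales} give
\[
\kappa(\bar s)+\rho_0+\rho_1\ge\frac{1-e^{-V(\bar s)}}{\ell+\ell_a},\qquad V(\bar s)\ge cN^{-3}(1+\Lambda\ell)^\delta .
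\]
If $\Lambda\ell\ge\sqrt{\bar N}$, then $V(\bar s)\ge cN^2$, and the fraction is at least $\uk_{j+1}$ because $\ell_a\le\ell_{j+1}$. Otherwise the fraction is at least $cN^{-3}\Lambda/\sqrt{\bar N}\ge1/\ell_{j+1}$. This proves condition (b) of $\mathcal S_{j+1}$.

\emph{The integral of $v_0$.} Let $\varphi=\ell_a^2/(\ell+\ell_a)^2$, so that $2p\varphi+\varphi'\ge0$. Since $2r=2pv-v'-\sigma^2$, integration by parts gives $2\int\varphi r\,d\ell\ge v_0-C\varsigma\ell_a^{1+\delta}$. We have $\varsigma\ell_a^{1+\delta}\bar s\le1$, $\int\varphi\kappa(0)\,d\ell\ge-o(1)$ and $\int\!\!\int\varphi|\nu q|\,d\ell\,ds=O(z_j)$. Therefore
\begin{equation}\label{eq:v0int}
\int_0^sv_0\,ds'\le2\int_0^1\varphi\,\kappa(s)\,d\ell+C .
\end{equation}
Let $\ell_b=N^2/\Lambda$, and let $s$ be the last time in $[0,\bar s]$ at which $v_0\ge3\varsigma\ell_b^{1+\delta}$. The times after $s$, or all times if there is no such $s$, contribute at most $3$ to $\int v_0$.

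At time $s$, the noise on $(0,\ell_b)$ accounts for at most $2\varsigma\ell_b^{1+\delta}$ of $v_0$. So $\Phi(0,\ell_b)v(\ell_b)\ge\varsigma\ell_b^{1+\delta}$, and \eqref{eq:v} gives $\int_0^{\ell_b}\kappa\le\log\bar N$. Using $-\rho\le\kappa\le601\Lambda+\rho$, we obtain
\[
\int_0^1\varphi\kappa\,d\ell\le\log\bar N+601\Lambda\ell_a^2/\ell_b+o(1)\le C\sqrt N .
\]
With \eqref{eq:v0int}, this proves the first bound in \eqref{eq:outerint}.

\emph{The integral of $\cE_0^+$.} Let $v^\circ=\varsigma\ell^{1+\delta}/(1-\delta)$. Then $v^\circ(1)=v(1)$ and $\int_0^1v^\circ/\ell^2=c_*$. By \eqref{eq:outer},
\[
(pv^\circ)'\le\frac{r^2v^\circ}{v^2}+\frac{v^\circ}{\ell^2}-p\sigma^2,\qquad
\int_0^1\kappa^2v\le p(1)v(1)+\int_0^1p\sigma^2 .
\]
Hence, with $\ell_c=\bar N^{20}/\Lambda$,
\[
\cE_0\le p(\ell_c)v^\circ(\ell_c)+\int_0^{\ell_c}p\sigma^2+\int_{\ell_c}^1\frac{r^2v^\circ}{v^2}.
\]
Since $p\le601\Lambda+2p_0$ and $p_0\le2\Jin/v_0$, the first two terms are at most $C_N(z_j^2/\Theta+\Jin)$. For $\ell\ge\ell_c$, \eqref{eq:v} gives
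\[
v^\circ/v^2\le CN^3s_j\bar N^{16/3}(\Lambda\ell)^{-1/3}\le s_j/N^2 .
\]
Integrating in $s$ and using \eqref{eq:diss}, we get $\int\cE_0^+ds\le z_j^2s_j(C_N/\Theta+C/N^2)$.
\end{proof}

\subsection{Estimates in the inner region}

Write \eqref{eq:flow} as
\[
\partial_s\kappa=\beta f-Rv\kappa+\err,\qquad \err=-b\pi v-a\nu q .
\]

\begin{lemma}\label{lem:mass}
On $[0,\bar s]$ we have $m\le\Theta\Lambda(1+4\lambda)\le801\Theta\Lambda$. Also $\int\|\err\|_{L^2(U_j)}ds=O(z_j\sqrt\Lambda)$.
\end{lemma}

\begin{proof}
Integration by parts gives $\int_0^{T_0}\beta\kappa f=-\int_0^{T_0}\phi\dot f$. Hence
\[
\frac12\frac{dm}{ds}=\int_0^{T_0}\Big((\phi-1)R\kappa^2v+(2\phi-1)b\kappa\pi v-a\nu\kappa q\Big)dt .
\]
Since $\phi\le2\Theta+e^{2\phi-4\Theta}$ and $R\le e^{2\Theta}$, the first term is at most $2\Theta\Jin+e^{-2\Theta}v_0m$. The first bound in \eqref{eq:diss} gives $m\le C_N\Theta\Lambda$, so $\int e^{-2\Theta}v_0m\,ds\le\Theta\Lambda/8$ by \eqref{eq:outerint}.

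For the second term, note that $|\pi|\sqrt v\le\sqrt{\chi f}\le Cz_j^2$. Where $\phi\ge0$ we have $\phi\sqrt v\le\sqrt{v_0}$. Where $\phi<0$ we have $|\phi|\le\log(C/v_0)=O(j)$. So this term is at most
\[
Cz_j^2\big(O(j)\sqrt{N\Jin}+\sqrt{v_0m}\big)=O(jz_j^3),
\]
and its integral in $s$ is $o(\Lambda)$. The third term integrates to $O(z_j\Lambda)$ by \eqref{eq:diss}. Since $m(0)\le\Theta\Lambda/2$, the bound on $m$ follows.

On $U_j$ we have $\|\beta\|_{L^2(U_j)}=O(\Lambda^{-1/2})$. Thus $\phi=O(1)$, $v=O(1/s_j)$ and $|\pi|v=O(z_j^2/\sqrt{s_j})$ there. Together with \eqref{eq:diss}, this bounds $\err$.
\end{proof}

On $U_j$, let $\tk$ solve the linear equation
\begin{equation}\label{eq:tk}
\partial_s\tk=\beta f-Rv\tk .
\end{equation}
Here $\beta,f,v$ are those of the true flow, and $\tk(0)$ is the function in Definition \ref{def:S}(c). The map $s\mapsto\tk(s)$ is continuous in $L^\infty$. By Lemma \ref{lem:mass},
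\begin{equation}\label{eq:rho}
|\kappa-\tk|\le\rho\quad\text{for a fixed function $\rho$ with}\quad\|\rho\|_{L^2(U_j)}\le2^{1-j}\sqrt\Lambda .
\end{equation}
So on $U_j$, replacing $\kappa$ by $\tk$, or $\nu$ by $z$, changes $\phi$ by only $o(1)$. Since $|\zeta|\le2.01$, $f\le(1+o(1))\Jin$ and $\lambda\le200$,
\begin{equation}\label{eq:upper}
|\tk|\le700z_j\Lambda\ \text{ on }\sC_i,\qquad 0\le\tk\le210\Lambda\ \text{ on }\sE_i\qquad(i\ge j).
\end{equation}
Consequently, the intervals $\sE_i$ with $i\ge j$ together contribute at most $C_M$ to $|\phi|$. The intervals $\sC_i$ with $i\ge j+2$ together contribute at most $C\Theta/M$.

The next lemma is the core of the construction. It says that the tilt cannot fall much below $z_j$ until a large gain has been built on $\sE_{j+1}$.

\begin{lemma}\label{lem:transfer}
On $[0,\bar s]$ we have $\zeta\ge\frac14+\frac1{400}$ and $p_0\ge2/\ell_a$. At each time,
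\begin{equation}\label{eq:alt}
\text{either}\quad\zeta\ge0.99,\qquad\text{or}\quad\Gamma\ge4/3\ \text{ and }\ m_{j+1}\ge1000\Lambda_{j+1}.
\end{equation}
On each $\sC_i$ with $i>j$ we have $v\le2v_0$ and
\begin{equation}\label{eq:charge}
\int|f-\Jin|\,ds\le\frac{C\Lambda}{\sqrt N},\qquad
\Big|\frac{\tk(s)-\tk(0)}{z_j\Lambda}-\int_0^s\Big(\zeta-\frac{z_i}{z_j}\Big)d\lambda\Big|\le\frac C{\sqrt N}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the expensive intervals.}
Let $\sE$ be a union of intervals $\sE_i$ with $i\ge j$, and let $m_\sE=\int_\sE\kappa^2$. From $\Jin\le5z_j^2$, \eqref{eq:v} and the flow equation,
\[
m_\sE\le C_N\Theta\Lambda\exp\Big(2\sup_\sE\phi-2\Theta\Big),\qquad
\frac12\frac{dm_\sE}{ds}=\int_\sE\big(\kappa f-R\kappa^2v+\kappa\,\err\big)dt .
\]
Since $\kappa\ge-\rho$ on $\sE$ and $|\sE|\le2M^3/\Lambda$, we obtain two facts.
\begin{enumerate}[(E1)]
\item Over any subinterval of $[0,\bar s]$, $m_i$ decreases by at most $401\Lambda$. If $m_i\ge\Lambda$, then $\phi\ge(1-1/M)\Theta$ on $\sE_i$. In particular, this inequality always holds on $\sE_j$.
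\item If $\phi\le0.6\Theta$ on $\sE$ during $[0,s]$, then $m_\sE\le e^{-\Theta/2}\Lambda$ during $[0,s]$. Integrating the identity for $m_\sE$ then gives $\int_0^s\int_\sE R\kappa^2v\le\Lambda/N$.
\end{enumerate}
Fact (E2) always applies to $\bigcup_{i\ge j+2}\sE_i$.

\emph{Step 2: the cheap intervals with $i>j$.}
At $s=0$, condition (c) gives $|\phi|\le C\Theta/M$ on $U_{j+1}$. So (E1) forces $\int_{\sC_j}\beta\kappa\ge\Theta/2$, and hence $\zeta>1$. We may therefore argue on a maximal time interval on which $\zeta\ge\frac14+10^{-3}$. Steps 3--5 strictly improve this bound, so that interval is all of $[0,\bar s]$.

On $\sC_i$ with $i>j$ we then have $\beta\ge cz_j$ and $\tk\ge0$. Thus $\phi\ge-o(1)$ and $v\le2v_0$ on $U_{j+1}$. On these cheap intervals, $\tk^2\le C\Lambda\beta\tk$ by \eqref{eq:upper}. Moreover, $\int_{U_{j+1}}\beta\tk v\le v_0$ by \eqref{eq:forward} and \eqref{eq:rho}. Their total running cost is therefore at most $C\Lambda v_0/N$. Now \eqref{eq:outerint}, (E2) and \eqref{eq:f} give the first bound in \eqref{eq:charge}. The second follows from \eqref{eq:tk}, because $\int Rv\,ds\le C/\sqrt N$.

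Since $z_j^2\Lambda|\sC_{j+1}|=\Theta$, we conclude that
\begin{equation}\label{eq:depth}
\Big|\frac\phi\Theta-\Big(\zeta-\frac14\Big)\Gamma\Big|\le\frac CM\qquad\text{on }\sE_{j+1}.
\end{equation}
The function $\Gamma$ is nondecreasing, and $d\Gamma\le1.77\,d\lambda$. We distinguish three ranges of $\Gamma$. Let $\epsilon_0=10^{-7}$.

\emph{Step 3: while $\Gamma\le1/4$, the gain on $\sC_j$ grows.}
By \eqref{eq:depth}, $\phi\le0.45\Theta$ on $\sE_{j+1}$. Thus (E2) applies to $\sE_{j+1}$, and (E1) for $\sE_j$ gives
\[
(z-z_j)\int_{\sC_j}\tk\,dt\ge\Theta/2 .
\]
By Lemma \ref{lem:mass} and $z_j^2\Lambda|\sC_j|=M\Theta/16$, we have $z_j\int_{\sC_j}|\tk|\le7.2\sqrt M\Theta$. So as long as $\tk\ge0$ on $\sC_j$, we get $\beta\ge z_j/(15\sqrt M)$ there, and this keeps $\tk$ positive. In particular $\zeta>1$.

The argument of Step 2 now gives \eqref{eq:charge} for $i=j$, with $C_M$ in place of $C$. If $\Gamma$ reaches $1/4$, then $\lambda\ge0.14$ at that time, and so
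\begin{equation}\label{eq:precharge}
\tk\ge\frac{z_j\Lambda}{120\sqrt M}\qquad\text{on }\sC_j .
\end{equation}

\emph{Step 4: while $1/4\le\Gamma\le\frac43(1+\epsilon_0)$, the gain on $\sC_j$ survives and the gain on $\sE_{j+1}$ is built.}
We claim that $\tk\ge z_j\Lambda/(200\sqrt M)$ on $\sC_j$ throughout this range. As long as the claim holds, $z_j\int_{\sC_j}\tk\ge\sqrt M\Theta/3200$. If $\zeta<1$, then (E1) and \eqref{eq:depth} give
\[
(z-z_j)\int_{\sC_j}\tk\,dt\ge\Theta\Big(1-\frac34\Gamma-\frac CM\Big)\ge-2\epsilon_0\Theta .
\]
Hence in all cases
\begin{equation}\label{eq:pinned}
\zeta\ge1-\frac1{1000\sqrt M},\qquad \beta\ge-\frac{z_j}{1000\sqrt M}\quad\text{on }\sC_j .
\end{equation}
In particular, $\lambda$ increases by at most $2$ in this range.

On $\sC_j$ the function $\phi$ is monotone up to $o(1)$, and it is positive at both endpoints. So $v\le2v_0$ and $\int Rv\,ds\le C/\sqrt N$ there. By \eqref{eq:tk}, \eqref{eq:precharge} and \eqref{eq:pinned},
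\[
\tk\ge\frac{z_j\Lambda}{\sqrt M}\Big(\frac1{120}-\frac{2.1}{1000}\Big)-\frac{Cz_j\Lambda}{\sqrt N}>\frac{z_j\Lambda}{200\sqrt M}.
\]
The claim follows by continuity.

Now consider the window of times in which $1+\epsilon_0/2\le\frac34\Gamma\le1+\epsilon_0$. During it, \eqref{eq:depth} and \eqref{eq:pinned} give $\phi\ge(1+\epsilon_0/4)\Theta$ on $\sE_{j+1}$. That is, $Rv\le e^{-\epsilon_0\Theta/2}v_0$ there. By \eqref{eq:outerint} and Lemma \ref{lem:mass}, the integral of $Rv$ over the window is at most $1/N$, and the integral of the running cost of $\sE_{j+1}$ is at most $\Lambda/N$. So $\int|f-\Jin|\,ds\le C\Lambda/\sqrt N$ on $\sE_{j+1}$ over the window, as in Step 2.

If the window is completed, then $\lambda$ increases during it by at least $\epsilon_0/3$. At its end, \eqref{eq:tk} gives $\tk\ge\epsilon_0\Lambda/4$ on $\sE_{j+1}$. Since $|\sE_{j+1}|=M^2/\Lambda$,
\[
m_{j+1}\ge cM^2\Lambda\ge1000\Lambda_{j+1}+401\Lambda .
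\]

\emph{Step 5: once $\Gamma\ge\frac43(1+\epsilon_0)$, the gain on $\sE_{j+1}$ bounds the tilt from below.}
By (E1), $m_{j+1}\ge1000\Lambda_{j+1}$ from then on. So (E1) and \eqref{eq:depth} give $(\zeta-\frac14)\Gamma\ge0.9$. As $\Gamma\le354$, we get $\zeta\ge\frac14+\frac1{400}$. This closes the argument begun in Step 2 and proves \eqref{eq:alt}.

\emph{Step 6: the bound on $p_0$.}
Let $U=U_{j+1}\cup\sC_j$ if $\Gamma\le1/4$, and $U=U_{j+1}$ otherwise. By the preceding steps, $v\le2v_0$ on $U$, and $\phi\ge\Theta/10$ at the right endpoint of $U$. Hence $\int_U\beta\kappa v\ge v_0/3$.

On the cheap intervals in $U$ we have $0<\beta\le3z_j$ and, by \eqref{eq:charge}, $\tk\ge z_j\Lambda/(2M)$. This implies $\kappa\le4M\kappa^2/(z_j\Lambda)+\rho$ there. On the expensive intervals we use the Cauchy--Schwarz inequality. Together these give
\[
\frac{v_0}3\le\frac{12MN}\Lambda\Jin+o(v_0)+C_Me^{-\Theta}\sqrt{v_0\Jin/\Lambda}.
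\]
Therefore $p_0\ge\Jin/(2v_0)\ge\Lambda/(C_MN)\ge2/\ell_a$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stage}}\label{sec:close}

The first two bounds in \eqref{eq:boot} are improved by Lemmas \ref{lem:static} and \ref{lem:transfer}. We now improve the other two.

\begin{lemma}\label{lem:close}
We have $\bar s\le C_Ms_j$ and $\lambda(\bar s)\le120$.
\end{lemma}

\begin{proof}
We have $\int|bg|\,dt=o(1)$. So \eqref{eq:backward} gives
\[
\|\pi\|_\infty\le2\|\kappa\|\|q\|+2\sum_i\int_{\sC_i}|\kappa|f\,dt .
\]
By Lemma \ref{lem:mass} and \eqref{eq:f}, the terms with $i\ge j$ sum to at most $C_M\Theta\Jin/z_j$. For $i<j$ we have $|\beta|\ge z_j$, so $z_jf\le|r|+R|\kappa|v+|\pi|v$. These terms therefore sum to at most $(\sqrt m\|r\|+2\Jin)/z_j$. By \eqref{eq:diss}, $\int(1+\|\kappa\|)\|q\|\,ds=O(z_j^2s_j)$. Hence
\begin{equation}\label{eq:torque}
\int\|\pi\|_\infty\,ds\le z_j\big(C_Ms_j+C\sqrt{s_j\bar s}\big).
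\end{equation}
In the outer region $g=\pi+q$, so $z_j/4\le z\le\|\pi\|_\infty+\|q\|$. Integrating in $s$ gives $\bar s\le C_Ms_j$.

Next we compare $\Jrot$ with $z^2$. In the outer region $\dot\pi=-\kappa q$, so
\[
\Big(\int_{-1}^0g^2dt-z^2\Big)^{1/2}\le(1+\|\kappa\|)\|q\|.
\]
In the inner region $Rg=q+\beta\pi-b\chi$ and $T_0=o(1)$, so
\[
\Big(\int_0^{T_0}Rg^2a\,dt\Big)^{1/2}\le O(\|q\|)+o(1)\big(\|\pi\|_\infty+z_j^2\big).
\]
With \eqref{eq:torque} and $\Jrot\le5z_j^2$, these bounds give $\int(\Jrot-z^2)\,ds=o(z_j^2s_j)$. Also $\int\Jin\,ds\le200z_j^2s_j/\Theta$. By \eqref{eq:outerint},
\[
\int(\cE-z^2)^+ds\le2z_j^2s_j/N .
\]
Since $\cE\ge z_j^2/4$ and $\zeta>0$, the set $\mathcal B=\{s\le\bar s:\zeta<0.45\}$ has measure at most $Cs_j/N$.

On $\sC_{j+1}$, integrate the identity $\beta f=r+Rv\kappa+\pi v$ over $s\in\mathcal B$ and take $L^2$ norms. By \eqref{eq:charge}, \eqref{eq:diss}, \eqref{eq:outerint} and Lemma \ref{lem:mass},
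\[
c\sqrt{\Theta\Lambda}\Big(\int_{\mathcal B}d\lambda-\frac C{\sqrt N}\Big)\le Cz_j\sqrt{|\mathcal B|}+C\sqrt{\Theta\Lambda/N}+o(\sqrt\Lambda)\le C\sqrt{\Theta\Lambda/N}.
\]
Thus $\int_{\mathcal B}d\lambda\le C/\sqrt N$, and so $\Gamma\ge\lambda/5-C/\sqrt N$. On the other hand, \eqref{eq:charge} and Lemma \ref{lem:mass} give
\[
\sqrt{\Theta\Lambda}\,\big(\Gamma-C/\sqrt N\big)\le\|\kappa\|_{L^2(\sC_{j+1})}\le\sqrt{\Theta\Lambda(1+4\lambda)} .
\]
Hence $\lambda/5-1\le\sqrt{1+4\lambda}$, which forces $\lambda\le120$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stage}]
At $s=0$, the first bound in \eqref{eq:boot} holds strictly by Lemma \ref{lem:static}. So does the second, because at $s=0$ the proof of Lemma \ref{lem:transfer} does not use it. We have shown that all four bounds improve strictly as long as they hold and $\cE\ge z_j^2/4$. By continuity, they hold until $\cE$ reaches $z_j^2/4=4z_{j+1}^2$, and this happens at a time $s^*\le C_Ms_j$.

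At $s^*$, \eqref{eq:E0} gives $z^2\le\cE-\cE_0\le0.26z_j^2$. By \eqref{eq:alt}, $\Gamma\ge4/3$ and $m_{j+1}\ge1000\Lambda_{j+1}$. Also $m\le801\Theta\Lambda_j\le\Theta\Lambda_{j+1}/2$. This is condition (a) of $\mathcal S_{j+1}$.

By \eqref{eq:charge}, $\|\kappa(s^*)-\kappa(0)\|^2\ge\Theta\Lambda$. So $s^*\ge s_j/2$ by \eqref{eq:diss}, and Lemma \ref{lem:outer} gives condition (b).

On $\sC_i$ with $i>j$, \eqref{eq:upper} and \eqref{eq:charge} give $z_j\Lambda_j\le\tk\le700z_j\Lambda_j$, where $z_j\Lambda_j=4z_{j+1}\Lambda_{j+1}/M$. On $\sE_i$ we have $0\le\tk\le\Lambda_{j+1}$. With \eqref{eq:rho}, this is condition (c). The bound on $v_0$ is \eqref{eq:v}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}\label{sec:end}

\paragraph{The initial gain.}
Let $j=j_0$ and $\Lambda=\Lambda_j$. We prescribe $\kappa$ and $g$, solve \eqref{eq:forward}, and set $K=(\kappa,g-\kappa\nu)$. In the outer region, take $\kappa=1/(\ell+\ell_j)$ and $g=-\frac32z_j$. In the inner region, take $g=0$, and take $\kappa=4000z_j\Lambda/M$ on all cheap intervals, $\kappa=\Lambda$ on $\sE_j$, and $\kappa=0$ on the other expensive intervals.

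In the inner region $\nu$ then increases from $\frac32z_j$ and $v$ decreases, so $K$ is bounded. On the cheap intervals $\beta\ge z_j/2$. Their running cost is therefore at most $C\Lambda\int\beta\kappa v\le C\Lambda v_0$. On $\sE_j$ we have $\phi\ge125\Theta$, so its running cost is at most $\Lambda v_0$. By \eqref{eq:v} and \eqref{eq:E0},
\[
\big|\cE-\tfrac94z_j^2\big|\le C_Nz_j^2/\Theta .
\]
Also $m_j=M^3\Lambda$ and $m\le M^3\Lambda+C\Theta\Lambda/M$. Hence this gain lies in the interior of $\mathcal S_{j_0}$.

Now iterate Proposition \ref{prop:stage}. The durations of the stages sum to infinity. So from every gain in $\mathcal S_{j_0}$, and in particular from a nonempty open set of gains,
\[
J(K(s))>c_*\ \text{ for all }s,\qquad J(K(s))\downarrow c_*,\qquad v_0(s)\to0 .
\]
The covariance is uniformly positive definite on bounded sets of gains, so $\|K(s)\|\to\infty$.

\paragraph{The threshold.}
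In this problem $\psi\equiv\mathsf n$. For $\tau<0$ we have $\lim_\epsilon h_\epsilon=\infty$. For $\tau=0$ and $\mathsf n=e_1$ the limit is $c_*$. For any $\tau\ge0$, we have $\gamma\le\mathsf n_1^2\ell+o(1)$ in the outer region. So the limit is at least $c_*-o(1)$ if $\mathsf n_1^2\ge1/2$, and at least $1/2$ otherwise. Thus $c_*-o(1)\le\Delta_*\le c_*$. Since $c_*$ does not depend on $j_0$, the initial cost is at most $c_*+4z_{j_0}^2\le(1+\varepsilon)\Delta_*$ for large $j_0$.

\paragraph{Smooth coefficients and positive definite costs.}
We make three changes, none of which alters the flow or the threshold.

First, use three inputs with the constant weight $R=\operatorname{diag}(1,1/N,e^{2\Theta})$. At each time, let $B$ have a single nonzero column, placed in the input with the required weight. The unused rows of the gain start at zero. Their gradient vanishes, so they stay at zero.

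Second, change time by $t=t(t')$ with $dt/dt'=h^2$ and $h>0$ almost everywhere, and multiply $B$, $D=\sigma e_1e_1^\top$ and $K$ by $h$. This map is unitary on $L^2$ and preserves the cost. Give $\sC_j$ and $\sE_j$ the new length $j^{-2}$, and on each of them let $h$ be the appropriate multiple of a fixed rescaled smooth bump. The old lengths decay geometrically, so all derivatives of $hB$ tend to zero at the accumulation point. In the outer region use $|t|=\exp(1-1/|t'|)$. The new $B$ and $D$ are $C^\infty$, and the new initial gain is continuous. Translate the horizon to $[0,T]$.

Third, let $Q=\bar Q$ be a positive multiple of $I_2$ so small that
\[
-\dot P^*=Q+P^*BR^{-1}B^\top P^*,\qquad P^*_T=\bar Q,
\]
has a solution on $[0,T]$, and set $A=BR^{-1}B^\top P^*$. Then $P^*$ solves the Riccati equation and $A+BK^*=0$. By \eqref{eq:gap}, $F((K,0),0)=J(K-K^*)$. Let $K^0$ be $K^*$ plus the initial gain constructed above. With centred initial states and $Z=0$, the means and the intercept gradients vanish at $G=0$. So the flow in \eqref{eq:PG} started at $(K^0,0)$ is the flow analysed above, which proves Theorem \ref{thm:fail}. \qed

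\end{document}
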